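# Divide and Conquer Graph Clustering under an Adversarial Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide and conquer graph clustering splits $n$ nodes into $m$ groups of size $N$, merges the nodes of each group into super nodes, and then clusters the super nodes. The usual analysis takes the split to be random. We ask what is lost if it is chosen after looking at the graph. We study the stochastic block model with a fixed number of equal clusters, known edge probabilities with bounded likelihood ratios, and $m,N\to\infty$. The algorithms considered commit to $o(n)$ super nodes after seeing only the subgraphs.

For two clusters, the optimal worst-case fraction of misclassified nodes is
$$\tfrac12\Big(1-\sqrt{(1-\kappa)_+}\Big),\qquad \kappa=\lim\frac{4\log m}{NI},$$
where $I$ is the Rényi divergence of order $1/2$ between the two edge distributions. For any fixed number of clusters, we find the sharp threshold for beating a random guess. The upper bounds come from a polynomial-time procedure that works on all $N$-node subgraphs simultaneously and tolerates monotone changes. For two clusters and $0<\kappa<1$, running maximum likelihood on the subgraphs is strictly worse.

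## 1. Introduction

A large graph can be clustered by cutting it into subgraphs, clustering these in parallel, and combining the answers. Yang & Xu (2015) proposed a framework of this kind. It contracts the local clusters to super nodes and clusters the resulting fused graph, so the members of a super node are never separated again. Mukherjee et al. (2021) analyzed other ways of combining local solutions, and Abdalla & Bandeira (2021) found how far the graph can be subsampled for exact recovery by a semidefinite program.

These analyses are built on random node samples, because a random sample of a block model is again a block model. For two clusters, a subgraph with $N$ nodes can then be clustered with error $\exp(-(1+o(1))NI/2)$ when $NI\to\infty$ (Zhang & Zhou, 2016; Fei & Chen, 2020). A stored graph, however, has often been partitioned already by a process that read its edges. Every edge that a machine holds is then genuine, but the set of nodes it holds is biased. The distinction between random and arbitrary partitions is familiar in distributed optimization (Mirrokni & Zadimoghaddam, 2015). We know of no analysis of it for block models.

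Work on robust clustering treats other adversaries. They make monotone changes (Feige & Kilian, 2001), control a small fraction of the nodes (Liu & Moitra, 2022; Ding et al., 2025), or corrupt a small fraction of the edges (Hopkins et al., 2026). Our adversary need not alter any edge, but it hides from each machine a fraction $1-1/m\to1$ of the nodes. This is closer to the resilience of a sample under deletions, studied for mean estimation by Steinhardt et al. (2018).

This paper determines the price of such a division, in the setting of Section 2.1. With two clusters, a random division gives vanishing error whenever $NI\to\infty$. An adversarial division defeats every divide and conquer algorithm up to $NI=4\log m$. Beyond this point, the optimal error is the smaller root of
$$e(1-e)=\frac{\log m}{NI},$$
so it decays only like $1/(NI)$. We attain it with a convex likelihood fit followed by deliberate over-splitting. We also prove that maximum likelihood does not attain it. For $r$ clusters we obtain the sharp threshold for nontrivial recovery and the exact condition for vanishing error.

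Several tools are borrowed. Likelihood maximization over a semidefinite set appears in Cai & Zhou (2013). Grothendieck's inequality and low-rank approximation were applied to block models by Guédon & Vershynin (2016) and Montanari & Sen (2016). We use a Pythagorean inequality of the type in Csiszár & Matúš (2003) and a spectral form of weak regularity (Frieze & Kannan, 1999). Our dividing rule is a likelihood encoder (Song et al., 2016). We analyze it by planting (Achlioptas & Coja-Oghlan, 2008) and by combining a second moment bound with concentration (Frieze, 1990).

**Notations.** Boldface letters denote vectors and matrices. We write $[r]=\{1,\dots,r\}$, $x_+=\max\{x,0\}$ and $\|\mathbf L\|_{\infty\to1}=\max_{\mathbf x,\mathbf y\in\{\pm1\}^s}\mathbf x^\top\mathbf L\mathbf y$. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$.

## 2. Divide and Conquer with an Adversarial Division

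### 2.1. Model

Fix $r\ge2$, and let $n=mN$ with $r\mid N$. The labeling $\sigma:[n]\to[r]$ is uniform among those with $r$ equal clusters. Its cluster matrix is $Y_{ij}=\mathbb 1\{\sigma_i=\sigma_j\}$. The entries $A_{ij}$, $i<j$, are independent given $\sigma$, and equal $1$ with probability $p$ if $Y_{ij}=1$ and with probability $q<p$ otherwise.

A *monotone change* adds an edge inside a cluster or deletes an edge between clusters. Our upper bounds allow arbitrary monotone changes. By coupling, they cover the generalized stochastic blockmodel of Chen et al. (2014) with equal clusters and no outliers.

Define
$$\ell(1)=\log\frac pq,\qquad \ell(0)=\log\frac{1-p}{1-q},\qquad \psi(x)=\log\big(p^xq^{1-x}+(1-p)^x(1-q)^{1-x}\big),$$
and let $J=-\psi(1/r)$. For $r=2$ we have $I=2J$.

**Standing assumptions.** The probabilities $p,q$ are known and may vary with $n$, but $|\ell(0)|,|\ell(1)|\le\beta$ for a fixed $\beta$. Both $m$ and $N$ tend to infinity, and the limit
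$$\kappa=\lim\frac{2\log m}{NJ}\in[0,\infty]$$
exists.

A *division* is a partition of $[n]$ into groups $V_1,\dots,V_m$ of size $N$. A *dividing rule* chooses a division, possibly at random, as a function of $\mathbf A$ and $\sigma$.

**Definition 1.** *A divide and conquer algorithm has two stages. The first sees the groups and their induced subgraphs, jointly if it wishes, and partitions $[n]$ into at most $M_n=o(n)$ super nodes. The second may read the whole graph, and outputs a labeling that is constant on each super node.*

The framework of Yang & Xu (2015) has this form when its fused graph has $o(n)$ nodes.

The *error* of a labeling is the fraction of misclassified nodes, minimized over permutations of the labels. The *impurity* of a partition of a node set is the fraction of nodes that remain misclassified when each cell receives its most frequent true label. The error of a divide and conquer algorithm is at least the impurity of its super nodes.

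### 2.2. Intuition

There are about $m^N$ ways to choose a group, so the adversary can spend about $\log m$ nats per node on making the subgraph atypical. Giving a pair an edge probability that ignores the labels costs $J$ nats on average. To mask a fraction $a$ of the nodes, the adversary must do this for $(2a-a^2)N^2/2$ pairs. This is affordable when $2a-a^2<\kappa$, which suggests the error $(1-1/r)(1-\sqrt{1-\kappa})$.

The adversary can also spend its budget on making a wrong labeling slightly more likely than the true one. Maximum likelihood then adopts the wrong labeling in full. We avoid this by fitting a fractional cluster matrix:
$$
\begin{aligned}
\max_{\mathbf M}\quad&\sum_{i<j}\big[M_{ij}\,\ell(A_{ij})-\psi(M_{ij})\big]\\
\text{s.t.}\quad&\mathbf M\succeq0,\quad M_{ii}=1,\quad M_{ij}\ge0.
\end{aligned}\tag{1}
$$
The objective is concave. Since $\psi(0)=\psi(1)=0$, it agrees on cluster matrices with the objective of the usual linear relaxation. The term $-\psi$ makes it a log-likelihood at fractional points as well.

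We then split the group into many cells, so that doubtful nodes are kept apart from the others. A bounded number of extra super nodes per group does no harm to the second stage.

### 2.3. Algorithm

**Algorithm 1: Build Super Nodes**

*Input:* a subgraph on $s$ nodes and a parameter $\eta\in(0,1)$.

1. Solve (1), and call the solution $\hat{\mathbf M}$.
2. Set $Z_{ij}=\psi'(\hat M_{ij})/(\psi'(1)-\psi'(0))$.
3. Take orthonormal eigenvectors of $\mathbf Z$ for all eigenvalues of absolute value above $\eta s$. Round their coordinates down to multiples of $\eta^2/\sqrt s$.
4. Put two nodes in the same cell if all their rounded coordinates agree.

**Algorithm 2: Clustering under an Arbitrary Division**

*Input:* the graph, a division and $\eta$.

1. Run Algorithm 1 on each group. The cells are the super nodes.
2. Draw a uniformly random set $R$ of $\max\{N,m\lceil\log N\rceil\}$ nodes, and solve (1) on its subgraph to get $\hat{\mathbf M}$.
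3. For each $r$-tuple of pivots in $R$, assign each $i\in R$ to a pivot $v$ maximizing $\hat M_{iv}$. Keep the labeling $\tau$ whose cluster matrix is closest to $\hat{\mathbf M}$ in Frobenius norm.
4. Give each super node the most frequent $\tau$-label among its members in $R$, or any label if it has none.

Algorithm 2 represents a super node by sampled members instead of by edge densities. The reason is that super nodes are now impure, and monotone changes at their minority nodes can dominate a density.

## 3. Theoretical Analysis

The standing assumptions apply throughout. All proofs are in the appendix.

### 3.1. Clustering Every Subgraph

For $0\le x\le1$, define
$$e_2(x)=\frac{1-\sqrt{1-x}}2,\qquad e_r(x)=\min\Big\{r\sqrt x,\ 1-\frac1r-\frac{1-x}{r^2}\Big\}\quad(r\ge3).$$

**Theorem 1.** *Let $\kappa<1$ and $\varepsilon>0$, and fix $\eta$ sufficiently small. W.h.p., the following holds simultaneously for all sets $S$ of $N$ nodes and all monotone changes. Algorithm 1 partitions $S$ into at most $k=(2\eta^{-3}+2)^{\eta^{-2}}$ cells, with impurity at most $e_r(\kappa)+\varepsilon$.*

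**Remark.** The set $S$ may be arbitrarily unbalanced and may miss some clusters.

### 3.2. The Optimal Error

**Theorem 2.** *Let $\kappa<1$ and $\varepsilon>0$, and fix $\eta$ sufficiently small. For any monotone changes and any dividing rule, both applied before $R$ is drawn, Algorithm 2 has error at most $e_r(\kappa)+\varepsilon$ w.h.p.*

The converse needs no monotone changes.

**Theorem 3.** *Let $0<\kappa\le\infty$ and $\varepsilon>0$. There is a dividing rule under which the super nodes of every divide and conquer algorithm w.h.p. have impurity at least*
$$\Big(1-\frac1r\Big)\Big(1-\sqrt{(1-\kappa)_+}\Big)-\varepsilon .$$

Let $e^*$ be the infimum of the errors that a divide and conquer algorithm can guarantee w.h.p. against every dividing rule. A constant labeling has error $1-1/r$, so Theorems 2 and 3 give the following.

**Corollary 1.** *With or without monotone changes:*

1. *For $r=2$, $e^*=\frac12\big(1-\sqrt{(1-\kappa)_+}\big)$.*
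2. *For every $r$, $e^*<1-1/r$ if and only if $\kappa<1$.*
3. *For every $r$, $e^*=0$ if and only if $\kappa=0$.*

**Remark.** Take $r=2$, $m\sim n^{1/3}$ and $NI=3\log n$. A random division allows vanishing error. Here $\kappa=4/9$, so the optimal error under an adversarial division is about $12.7\%$.

**Remark.** Showing a uniformly random group from Theorem 3 to a single observer gives the same lower bound on the expected impurity of any partition into $o(N)$ cells. Thus, for $r=2$, Theorem 1 is also optimal against an adversary who deletes all but $N$ nodes.

**Remark.** Theorem 3 does not cover algorithms that break super nodes apart after reading the edges between groups. Its dividing rule is not claimed to be efficient. For $r\ge3$ and $0<\kappa<1$, our bounds on $e^*$ do not match.

### 3.3. Maximum Likelihood Is Not Optimal

Let $r=2$, and let $C_*=-\min_x\psi(x)$ be the Chernoff information. Suppose that $4\log m/(NC_*)$ converges to $\kappa_{\rm ML}$.

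**Theorem 4.** *Let $0<\kappa<\infty$ and $\varepsilon>0$. Suppose that the super nodes are formed by splitting each group into at most two clusters by maximum likelihood. There is a dividing rule under which their impurity is w.h.p. at least $e_2(\min\{\kappa_{\rm ML},1\})-\varepsilon$. Moreover $\kappa_{\rm ML}>\kappa$, and $\kappa_{\rm ML}=2\kappa$ if $\ell(0),\ell(1)\to0$.*

**Remark.** When the contrast between $p$ and $q$ is weak, maximum likelihood therefore needs at least twice the signal of Algorithm 1 for the same error. In particular, it can be driven to chance level up to $NI=8\log m$.

### 3.4. Complexity

Algorithm 2 solves $m$ convex programs on $N$ nodes in parallel, and one on $\max\{N,m\lceil\log N\rceil\}=o(n)$ nodes. It creates at most $km$ super nodes, and runs in polynomial time for fixed $r$ and $\eta$. The proofs use the solution of (1) only through inequality (5) below, which tolerates entrywise errors $o(1)$. Approximate solutions thus suffice.

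## Appendix

### A. Preliminaries

The constants $c,C>0$ depend only on $r$ and $\beta$ and may change from line to line.

For real $x$, let $P_x$ be the law on $\{0,1\}$ with $P_x(z)=P_0(z)e^{x\ell(z)-\psi(x)}$, where $P_0=\mathrm{Bernoulli}(q)$. Then $A_{ij}\sim P_{Y_{ij}}$, the mean of $\ell$ under $P_x$ is $\psi'(x)$, and
$$\mathrm{KL}(P_x\|P_y)=\psi(y)-\psi(x)-(y-x)\psi'(x).\tag{2}$$

Put $\gamma=\ell(1)-\ell(0)\le2\beta$. We have $\psi''(x)=\gamma^2P_x(0)P_x(1)$, whose logarithmic derivative is at most $\gamma$ in absolute value. Since $\psi(0)=\psi(1)=0$, we also have $\psi(x)=x(x-1)\psi''(\zeta)/2$ for some $\zeta$ in the convex hull of $\{0,1,x\}$. Taking $x=1/r$ shows that, on $[-1,2]$,
$$cJ\le\psi''\le CJ,\qquad|\psi|,|\psi'|\le CJ.\tag{3}$$

We use Grothendieck's inequality in the following form (see Alon & Naor, 2006). For vectors $a_i,b_j$ in a Hilbert space,
$$\Big|\sum_{i,j}L_{ij}\langle a_i,b_j\rangle\Big|\le2\max_i\|a_i\|\max_j\|b_j\|\,\|\mathbf L\|_{\infty\to1}.$$

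### B. Proofs of Theorems 1 and 2

Condition on $\sigma$. On a set of $s$ nodes, define
$$\Psi(\mathbf M)=\sum_{i<j}\big[(M_{ij}-Y_{ij})\ell(A_{ij})-\psi(M_{ij})\big].$$
This is the objective of (1) at $\mathbf M$ minus its value at the feasible point $\mathbf Y$.

**Lemma 1.** *For each $\eta>0$ there is $s_0$ with the following property. Fix a set of $s$ nodes with $sJ\ge s_0$, and let $0\le t\le Js^2$. With probability at least $1-2e^{-t}$, for all monotone changes and all feasible $\mathbf M$,*
$$\Psi(\mathbf M)\le t+\eta Js^2.\tag{4}$$
*On this event, the solution of (1) satisfies*
$$\sum_{i<j}\mathrm{KL}(P_{\hat M_{ij}}\|P_{Y_{ij}})\le t+\eta Js^2.\tag{5}$$

*Proof.* Feasible matrices have entries in $[0,1]$, so monotone changes only decrease $\Psi(\mathbf M)$. It suffices to prove (4) for the unchanged graph.

Let $L_{ij}=\ell(A_{ij})$ for $i\ne j$, and $L_{ii}=0$. For sign vectors $\mathbf x,\mathbf y$, the quantity $\mathbf x^\top\mathbf L\mathbf y/2$ is a sum of the independent variables $L_{ij}$, $i<j$, with coefficients in $\{0,\pm1\}$. By (3), $\mathbb Ee^{\mathbf x^\top\mathbf L\mathbf y/2}\le e^{CJs^2}$. Take $s_0\ge1$. A union bound gives
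$$\|\mathbf L\|_{\infty\to1}\le CJs^2$$
with probability at least $1-e^{-t}$.

Let $d$ be an integer, $\delta=d^{-1/2}$, and $\mathcal N$ a finite $\delta$-net of the unit sphere in $\mathbb R^d$. For every fixed real $\mathbf M$, the variable $e^{\Psi(\mathbf M)}$ is a likelihood ratio and has mean one. Hence, with probability at least $1-e^{-t}$, every Gram matrix $\tilde{\mathbf M}$ of $s$ points of $\mathcal N$ satisfies
$$\Psi(\tilde{\mathbf M})\le t+s\log|\mathcal N|.$$

Fix a graph satisfying both bounds and a feasible $\mathbf M$. Let $\mathbf x_1,\dots,\mathbf x_s\in\mathbb R^d$ be the rows of a matrix with independent $N(0,\mathbf M/d)$ columns. Let $\mathbf u_i\in\mathcal N$ be nearest to $\mathbf x_i/\|\mathbf x_i\|$, and put $\tilde M_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle$. Expectations in the rest of the proof are over this rounding.

Since $\mathbb E(\|\mathbf x_i\|-1)^2\le\mathbb E(\|\mathbf x_i\|^2-1)^2=2/d$, the $L^2$ norm of $\mathbf u_i-\mathbf x_i$ is at most $3\delta$. Also,
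$$\mathbb E\tilde M_{ij}-M_{ij}=\mathbb E\langle\mathbf u_i-\mathbf x_i,\mathbf u_j\rangle+\mathbb E\langle\mathbf x_i,\mathbf u_j-\mathbf x_j\rangle .$$
Grothendieck's inequality in $L^2$ gives $|\langle\mathbb E\tilde{\mathbf M}-\mathbf M,\mathbf L\rangle|\le12\delta\|\mathbf L\|_{\infty\to1}$. Moreover, $\operatorname{Var}\langle\mathbf x_i,\mathbf x_j\rangle\le2/d$, so $\mathbb E|\tilde M_{ij}-M_{ij}|\le8\delta$. Together with $|\psi'|\le CJ$, these bounds yield
$$\Psi(\mathbf M)\le\mathbb E\Psi(\tilde{\mathbf M})+C\delta Js^2\le t+s\log|\mathcal N|+C\delta Js^2 .$$
Choosing $d$ and then $s_0$ large proves (4).

Finally, optimality of $\hat{\mathbf M}$ in the direction of $\mathbf Y$ gives
$$\sum_{i<j}(Y_{ij}-\hat M_{ij})\big(\ell(A_{ij})-\psi'(\hat M_{ij})\big)\le0.$$
By (2), the left side of (5) is therefore at most $\Psi(\hat{\mathbf M})$. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $s=N$ and $t=N\log m+2N$. This is allowed because $NJ\to\infty$ and $2t/(JN^2)\to\kappa<1$. There are at most $(em)^N$ sets $S$, so (5) holds for all of them with probability at least $1-2e^{-N}$. Fix one such $S$.

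*The cells.* The entries of $\mathbf Z$ lie in $[-1,1]$, so $\|\mathbf Z\|_F\le N$ and at most $\eta^{-2}$ eigenvectors are selected. By the eigenvalue equation, their coordinates are at most $1/(\eta\sqrt N)$ in absolute value. This gives the bound $k$.

Each selected eigenvector is within Euclidean distance $\eta^2$ of a vector that is constant on cells. If $\mathbf z$ is orthogonal to all such vectors and $\|\mathbf z\|\le\sqrt N$, it follows that
$$\|\mathbf Z\mathbf z\|^2\le\eta^2N^3+\eta^4N^3\le2\eta^2N^3.$$
Let $\mathbf f_a$ be the indicator of cluster $a$ in $S$, and let $\mathbf g_a$ be its average over cells. Taking $\mathbf z=\mathbf f_a-\mathbf g_a$ gives
$$|\mathbf f_a^\top\mathbf Z\mathbf f_a-\mathbf g_a^\top\mathbf Z\mathbf g_a|=|\mathbf z^\top\mathbf Z(\mathbf f_a+\mathbf g_a)|\le3\eta N^2 .$$
Let $\boldsymbol\pi_i$ be the vector of cluster proportions in the cell of node $i$, and put $\bar Y_{ij}=\langle\boldsymbol\pi_i,\boldsymbol\pi_j\rangle$. Summing over $a$ gives
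$$\Big|\sum_{i,j}(Y_{ij}-\bar Y_{ij})\psi'(\hat M_{ij})\Big|\le C\eta JN^2.$$

By convexity, $-\psi(\bar Y_{ij})\le-\psi(\hat M_{ij})+(\hat M_{ij}-\bar Y_{ij})\psi'(\hat M_{ij})$. If $\bar Y_{ij}$ is replaced by $Y_{ij}$, the right side becomes $\mathrm{KL}(P_{\hat M_{ij}}\|P_{Y_{ij}})$, which vanishes for $i=j$. Thus (5) gives, for large $n$,
$$\frac1{N^2}\sum_{i,j}-\psi(\bar Y_{ij})\le xJ,\qquad x=\kappa+C\eta.\tag{6}$$
Take $\eta$ small enough that $x<1$. Since $e_r$ is continuous, it remains to show that the impurity is at most $e_r(x)$. Concavity of $-\psi$ gives
$$-\psi(\alpha)\ge J\min\Big\{r\alpha,\frac{r(1-\alpha)}{r-1}\Big\},\qquad0\le\alpha\le1.\tag{7}$$

*Two clusters.* Put $y_i=\pi_i(1)-\pi_i(2)$, so that $\bar Y_{ij}=(1+y_iy_j)/2$. By (6) and (7), $1-(N^{-1}\sum_i|y_i|)^2\le x$. The impurity equals $(1-N^{-1}\sum_i|y_i|)/2$, which is at most $e_2(x)$.

*More clusters.* Put $u_i=\|\boldsymbol\pi_i\|_\infty-1/r$. The impurity is $1-1/r-N^{-1}\sum_iu_i$. Since $-(r-1)u_i\le\bar Y_{ij}-1/r\le u_i$, inequality (7) gives $-\psi(\bar Y_{ij})\ge J(1-r^2u_i)$. Hence $N^{-1}\sum_iu_i\ge(1-x)/r^2$.

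For the other bound, (7) gives $-\psi(\alpha)\ge J\alpha(1-\alpha)$. The matrix $\boldsymbol\Pi=N^{-1}\sum_i\boldsymbol\pi_i\boldsymbol\pi_i^\top$ is positive semidefinite, and its entries are nonnegative and sum to one. Therefore
$$x\ge\sum_a\sum_{b\ne b'}\Pi_{ab}\Pi_{ab'}\ge\sum_{a\ne b}(\Pi_{aa}+\Pi_{bb})\Pi_{ab}\ge2\sum_{a\ne b}\Pi_{ab}^2\ge\frac{(1-\operatorname{tr}\boldsymbol\Pi)^2}{r^2}.$$
The impurity is at most $1-\operatorname{tr}\boldsymbol\Pi$, and hence at most $r\sqrt x$. ∎

**Proof of Theorem 2.** By Theorem 1, the super nodes w.h.p. have impurity at most $e_r(\kappa)+\varepsilon/2$. We show that their labels add $o(1)$ to this. All estimates below hold in probability.

Let $s=|R|$. The set $R$ is independent of the graph and the super nodes, and $sJ\to\infty$. Apply Lemma 1 to $R$ with $t=s$ and arbitrarily small fixed $\eta$. By (2) and (3), $\|\hat{\mathbf M}-\mathbf Y\|_F^2=o(s^2)$ on $R$.

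Each cluster has $(1+o(1))s/r$ members in $R$, so it has a member whose row has squared error $o(s)$. Use these members as pivots. A misassigned node causes an error of at least $1/2$ in one of the pivot rows, so only $o(s)$ nodes are misassigned. It follows that the cluster matrix of the selected labeling $\tau$ differs from $\mathbf Y$ in $o(s^2)$ entries.

If $(c_{ab})$ is the confusion matrix of $\sigma$ and $\tau$ on $R$, this number of entries is
$$\sum_a\sum_{b\ne b'}c_{ab}c_{ab'}+\sum_b\sum_{a\ne a'}c_{ab}c_{a'b}.$$
Thus each row has all but $o(s)$ of its mass in one entry, and these entries lie in different columns. After permuting the labels, $\tau$ makes $o(s)$ mistakes.

Let $n_{U,a}$ be the number of members of super node $U$ in cluster $a$, and let $\hat n_{U,a}=(n/s)|\{i\in U\cap R:\tau_i=a\}|$. Step 4 makes at most $2\sum_{U,a}|\hat n_{U,a}-n_{U,a}|$ more mistakes than the best labeling of the super nodes. The mistakes of $\tau$ contribute $o(n)$ to this sum. Sampling fluctuations contribute, in expectation, at most
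$$\sum_{U,a}\sqrt{n\,n_{U,a}/s}\le n\sqrt{rkm/s}=o(n).\qquad∎$$

### C. A Dividing Rule That Imitates a Template

A *template* consists of $N$ slots, with $N/r$ slots for each label. The slots are sorted into finitely many types. Type $g$ has $N_g\ge1$ slots, all with the same label. Each unordered pair of types, possibly equal, has a parameter $x\in[0,1]$.

A pair of slots with parameter $x$ has *cost* $\mathrm{KL}(P_x\|P_y)$, where $y=1$ if the labels agree and $y=0$ otherwise. The template is *$\xi$-light* if, for every set $U$ of slots, the pairs in $U$ have total cost at most $(1-\xi)|U|\log m$.

Fix $\theta\in(0,1)$. Given $\sigma$, split each cluster uniformly at random into its types, with $mN_g$ nodes of type $g$. Let $\mathfrak D$ be the set of ordered divisions in which every group has $N_g$ nodes of each type $g$. Call the first $m-\lceil\theta m\rceil$ groups *active*.

For $\mathcal V\in\mathfrak D$, let $Q_{\mathcal V}$ be the law of a graph with independent edges in which pairs inside active groups follow the template laws $P_x$. All other pairs follow the block model. Its density with respect to the block model is
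$$\Lambda_{\mathcal V}=\prod_{e\text{ inside an active group}}e^{\varphi_e},\qquad\varphi_e=\log\frac{P_x(A_e)}{P_y(A_e)}.$$

The dividing rule chooses $\mathcal V$ with probability proportional to $\Lambda_{\mathcal V}(\mathbf A)$. We compare it with the *planted model*, in which $\mathcal V$ is uniform on $\mathfrak D$ and $\mathbf A\sim Q_{\mathcal V}$.

**Lemma 2.** *Fix $K>0$ and $\xi\in(0,1]$. Suppose that $NJ\le K\log m$ and that the template is $\xi$-light. Any event with probability $e^{-\Omega(n)}$ in the planted model has probability $o(1)$ under the dividing rule.*

*Proof.* Condition on the labels and types, and put $W=|\mathfrak D|^{-1}\sum_{\mathcal V}\Lambda_{\mathcal V}$. The actual joint law of $(\mathbf A,\mathcal V)$ has density $1/W$ with respect to the planted law. It therefore suffices to show that $\log W\ge-o(n)$ w.h.p. in the block model.

By (3) and Taylor's theorem, there is $C_1=C_1(r,\beta)$ such that, for $0\le u\le1$,
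$$\log\mathbb E_{P_x}e^{u\varphi_e}\le u\,\mathrm{KL}(P_x\|P_y)+C_1Ju^2,\qquad \mathbb E_{P_x}e^{\varphi_e}\le e^{C_1J},\qquad\mathbb E_{P_y}e^{-\varphi_e}\le e^{C_1J}.\tag{8}$$
Set $\rho=\min\{1/2,\,1/(2C_1K)\}$.

*Step 1: truncation.* Let $T_{\mathcal V}$ be the event that
$$\sum_{e\subset U}\varphi_e\le(1-\xi/2)|U|\log m$$
for every subset $U$ of an active group with $|U|>\rho N$. Under $Q_{\mathcal V}$, lightness and (8) bound the failure probability for one $U$ by
$$\exp\big(-|U|(u\xi/2-C_1Ku^2)\log m\big).$$
For a small fixed $u$, this is $m^{-\Omega(N)}$. There are at most $m2^N$ sets $U$, so $Q_{\mathcal V}(T_{\mathcal V})\ge1/2$ for large $n$. Hence
$$W'=|\mathfrak D|^{-1}\sum_{\mathcal V}\Lambda_{\mathcal V}\mathbb 1_{T_{\mathcal V}}$$
satisfies $W'\le W$ and $\mathbb EW'\ge1/2$.

*Step 2: second moment.* The quantity $\mathbb EW'^2$ is at most the average over $\mathcal V,\mathcal V'$ of $\mathbb E_{Q_{\mathcal V}}[\mathbb 1_{T_{\mathcal V}}\Lambda_{\mathcal V'}]$. Factors of $\Lambda_{\mathcal V'}$ for pairs that are not inside an active group of $\mathcal V$ integrate to one. The remaining factors belong to the intersections $U=V_j\cap V'_{j'}$ of active groups.

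If $|U|>\rho N$, the product of the factors in $U$ is at most $m^{(1-\xi/2)|U|}$ on $T_{\mathcal V}$. Having used this bound, we drop the indicator. Each smaller intersection then contributes at most $\exp\big(C_1J\binom{|U|}2\big)$, by independence and (8).

Define
$$\omega(i)=\min\{e^{\alpha i},m^{1-\xi/4}\},\qquad\alpha=\frac{8\log m}{\xi\rho N}.$$
In both cases, the contribution of $U$ is at most $\prod_{i=0}^{|U|-1}\omega(i)$:

- For $|U|\le\rho N$, use $C_1J\le\alpha$ and $e^{C_1J\rho N}\le m^{1/2}$.
- For $|U|>\rho N$, all but at most $\xi\rho N/8+1\le\xi|U|/4$ of the factors equal $m^{1-\xi/4}$, and $(1-\xi/4)^2\ge1-\xi/2$.

Fix $\mathcal V$. Generate the active groups of a uniform $\mathcal V'$ one slot at a time, using a uniformly random unused node of the required type. Suppose that the current group already contains $i_j$ nodes of $V_j$, for each $j\in[m]$. Record the multiplier $\omega(i_j)$ if the next node comes from $V_j$. The product of all multipliers bounds the product of the contributions above.

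At least $\theta mN_g$ nodes of type $g$ are always unused, and at most $N_g$ of them lie in $V_j$. So the next node comes from $V_j$ with probability at most $1/(\theta m)$. Also, $\omega(i)-1\le\omega(i)\log\omega(i)\le\alpha i\,m^{1-\xi/4}$ and $\sum_ji_j\le N$. The conditional mean of each multiplier is thus at most
$$1+\frac{\alpha Nm^{-\xi/4}}\theta\le1+m^{-\xi/5}$$
for large $m$. Consequently $\mathbb EW'^2\le\exp(nm^{-\xi/5})$, and the Paley–Zygmund inequality gives
$$\mathbb P(W\ge1/4)\ge\tfrac1{16}\exp(-nm^{-\xi/5}).\tag{9}$$

*Step 3: concentration.* At step $v$, reveal the pairs joining node $v$ to earlier nodes, and let $\mathcal F_v$ be the resulting filtration. Let $W_v$ be $W$ with the factors of these pairs removed from every $\Lambda_{\mathcal V}$.

Given all other pairs, $W/W_v$ is a convex combination of products of at most $N$ independent factors $e^{\varphi_e}$. Its conditional mean is one. By Jensen's inequality and (8), the conditional mean of its reciprocal is at most $m^{C_1K}$. Put $X_v=\log(W/W_v)$ and $B=(C_1K+1)\log m$. Then $e^{|X_v|}$ has conditional mean at most $e^B$, so $e^{|X_v|/B}$ has conditional mean at most $e$.

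The Doob martingale of $\log W$ has differences
$$\Delta_v=\mathbb E[X_v\mid\mathcal F_v]-\mathbb E[X_v\mid\mathcal F_{v-1}].$$
Jensen's inequality gives $\mathbb E[e^{|\Delta_v|/B}\mid\mathcal F_{v-1}]\le e^2$. Expanding the exponential then gives $\mathbb E[e^{u\Delta_v}\mid\mathcal F_{v-1}]\le\exp(e^2u^2B^2)$ for $|u|\le1/B$. Thus, for $0<z\le1$,
$$\mathbb P\big(|\log W-\mathbb E\log W|\ge zn\big)\le2\exp\Big(-\frac{z^2n}{4e^2B^2}\Big).$$
For $z=m^{-\xi/20}$, the right side tends to zero and is eventually smaller than the right side of (9). Hence $\mathbb E\log W\ge-\log4-zn$, and w.h.p. $\log W\ge-\log4-2zn$. ∎

### D. Proofs of Theorems 3 and 4

In both proofs $\kappa>0$, so $NJ\le K\log m$ for some fixed $K$.

**Proof of Theorem 3.** Fix $a\in(0,1)$ with $2a-a^2<\kappa$. For each label, take a *masked* type with $f=\lfloor aN/r\rfloor$ slots and a *plain* type with the remaining slots. Pairs containing a masked slot have $x=1/r$. All other pairs have $x=y$ and cost nothing. Put $a'=rf/N\le a$.

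By (2),
$$\tfrac1r\mathrm{KL}(P_{1/r}\|P_1)+\big(1-\tfrac1r\big)\mathrm{KL}(P_{1/r}\|P_0)=J.$$
So the pairs joining any given slot to the masked slots cost at most $a'NJ$ in total. Those joining a given masked slot to the plain slots cost $(1-a')NJ$.

Charge the cost of a masked–masked pair equally to its ends. For a masked–plain pair, charge a fraction $a'/2$ to the masked end and the rest to the plain end. Every slot then pays at most
$$\frac{(2a'-a'^2)NJ}2\le(1-\xi)\log m$$
for some fixed $\xi>0$ and large $n$. The cost of a set of slots is at most the total charged to it, so the template is $\xi$-light.

Now work in the planted model. Condition on the division, the subgraphs, the set of masked nodes and the randomness of the algorithm's first stage. Condition also on all labels except those of masked nodes in active groups. The super nodes are now determined.

The law of the subgraphs does not depend on the remaining labels. Hence, independently in each active group, these labels form a uniformly random arrangement with $f$ copies of each label. A fixed labeling misclassifies in expectation
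$$(m-\lceil\theta m\rceil)(r-1)f$$
of these nodes. A transposition of two labels changes the count by at most two. By Azuma's inequality, the count falls $\theta n$ below its mean with probability at most $e^{-\theta^2n/8}$.

Only $r^{o(n)}$ labelings are constant on the super nodes. So, except with planted probability $e^{-\Omega(n)}$, the impurity is at least
$$(1-\theta)(1-1/r)a-\theta-o(1).$$
Lemma 2 transfers this to the dividing rule. Take $\theta$ small and $a$ close to $1-\sqrt{(1-\kappa)_+}$. ∎

**Proof of Theorem 4.** Let $x_*$ minimize $\psi$. By (3), $x_*\in[c,1-c]$. Convexity gives
$$J\le C_*\le2\max\{x_*,1-x_*\}J,$$
so $\kappa_{\rm ML}=\kappa\lim(2J/C_*)>\kappa$. If $\gamma\to0$, then $\psi''$ is constant on $[0,1]$ up to a factor $1+o(1)$. In that case $C_*/J\to1$ and $\kappa_{\rm ML}=2\kappa$.

Fix $h\in(0,1/2)$ with $4h(1-h)<\kappa_{\rm ML}$. For each label, take a *flipped* type with $\lfloor hN/2\rfloor$ slots and a plain type with the rest. A flipped–plain pair has $x=x_*-\nu$ if its labels agree and $x=x_*+\nu$ otherwise. All other pairs have $x=y$.

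By (2), $\mathrm{KL}(P_{x_*}\|P_0)=\mathrm{KL}(P_{x_*}\|P_1)=C_*$. Each flipped–plain pair therefore costs at most $(1+C\nu)C_*$. A set with $u_1$ flipped and $u_2$ plain slots satisfies $u_1u_2/(u_1+u_2)\le h(1-h)N$. So the template is $\xi$-light for sufficiently small fixed $\nu,\xi>0$.

In an active group, let $\mathbf Y'$ be the cluster matrix obtained by moving every flipped node to the other cluster. In the planted model, (3) gives a constant $c'>0$ such that $\ell(A_{ij})$ has mean at least $c'J$ when $Y'_{ij}=1$, and at most $-c'J$ when $Y'_{ij}=0$.

Consider a cluster matrix that differs from $\mathbf Y'$ in at least $\theta N^2$ pairs. By Chernoff's bound and (3), its likelihood reaches that of $\mathbf Y'$ with probability $\exp(-\Omega(JN^2))$. There are at most $2^N$ competitors, and $NJ\to\infty$. Thus, except with probability $e^{-N}$, every maximizer differs from $\mathbf Y'$ in fewer than $\theta N^2$ pairs. It then differs in at most $2\theta N$ nodes, and has impurity at least $h-2\theta-o(1)$.

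The groups are independent in the planted model. More than $\theta m$ active groups are exceptional with probability at most $2^me^{-\theta mN}=e^{-\Omega(n)}$. By Lemma 2, the total impurity under the dividing rule is w.h.p. at least $h-O(\theta)-o(1)$. Take $\theta$ small and $h$ close to $e_2(\min\{\kappa_{\rm ML},1\})$. ∎

## References

Abdalla, P. and Bandeira, A. S. Community detection with a subsampled semidefinite program. arXiv:2102.01419, 2021.

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

Cai, T. and Zhou, W.-X. A max-norm constrained minimization approach to 1-bit matrix completion. *Journal of Machine Learning Research*, 2013.

Chen, Y., Sanghavi, S., and Xu, H. Improved graph clustering. *IEEE Transactions on Information Theory*, 2014.

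Csiszár, I. and Matúš, F. Information projections revisited. *IEEE Transactions on Information Theory*, 2003.

Ding, J., Hua, Y., Lindberg, K., Steurer, D., and Storozhenko, A. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613, 2025.

Fei, Y. and Chen, Y. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Transactions on Information Theory*, 2020.

Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

Frieze, A. On the independence number of random graphs. *Discrete Mathematics*, 1990.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A., and Steurer, D. Optimal robust community detection. arXiv:2611.25157, 2026.

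Liu, A. and Moitra, A. Minimax rates for robust community detection. arXiv:2207.11903, 2022.

Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

Montanari, A. and Sen, S. Semidefinite programs on sparse random graphs and their application to community detection. In *STOC*, 2016.

Mukherjee, S. S., Sarkar, P., and Bickel, P. J. Two provably consistent divide-and-conquer clustering algorithms for large networks. *Proceedings of the National Academy of Sciences*, 2021.

Song, E. C., Cuff, P., and Poor, H. V. The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, 2016.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Yang, W. and Xu, H. A divide and conquer framework for distributed graph clustering. In *ICML*, 2015.

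Zhang, A. Y. and Zhou, H. H. Minimax rates of community detection in stochastic block models. *The Annals of Statistics*, 2016.
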